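# The Oracle Complexity of Stochastic Optimization with Isotonic Gradient Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Antithetic sampling improves the constants in the bounds for stochastic gradient descent when every coordinate of the stochastic gradient increases with a $d$-dimensional random seed. We determine what this structure is worth to the best algorithm. We assume a smooth objective in arbitrarily many variables, bounded variance, and a seed with i.i.d. coordinates from a known continuous law. The algorithm may choose the seeds it queries. Write the classical complexity as $T+S$, with a noiseless term $T$ and a statistical term $S$. For fixed $d$ and small target error, we prove that the complexity with isotonic noise is of order $T+T^{1/(d+1)}S^{d/(d+1)}$. This holds for convex objectives, for stationary points of nonconvex objectives and, up to an additive logarithmic term that does not involve the noise, for strongly convex objectives. The lower bounds cover all adaptive randomized algorithms. When $S/T$ exceeds a fixed exponential in $d$, the second term carries the sharp factor $d^{-1/2}$. When $S/T\le 2^{\sqrt d/8}$, the classical order cannot be improved. Strong isotonicity only subtracts an explicit amount from the variance. We also obtain the corresponding rates for nonconvex problems with mean-square smooth oracles.**

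***Index Terms*—Variance reduction, antithetic variates, stochastic optimization, oracle complexity, lower bounds.**

## I. Introduction

The accuracy of a stochastic gradient method is limited by the variance of its gradient estimates. In simulation and variational inference, the estimate has the form $g(x,Z)$, and the user generates the seed $Z\in\mathbb R^d$. Seeds can therefore be placed deliberately. Antithetic variates [2] are the simplest example: each seed is paired with its mirror image.

Hashemi, Lee, and Makur [1] quantified the benefit of this pairing. They considered oracles $g:\mathbb R^p\times\mathbb R^d\to\mathbb R^p$ whose coordinates are $c$-strongly isotonic in the seed. In their bounds for antithetic stochastic gradient descent (SGD), the variance $\sigma^2$ is replaced by $\sigma^2-c^2\tau pd$, where $\tau\le\operatorname{var}(Z_1)$ is the antithetic index of the seed distribution. The dependence on the target error $\varepsilon$ is that of ordinary SGD.

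This leaves open whether isotonicity can improve the rate of convergence, and by how much. We answer both questions with matching upper and lower bounds. Table I lists the resulting exponents.

**TABLE I.** Optimal number of queries as $\varepsilon\to0$, with $p$ unrestricted and the other parameters fixed. The error is $\mathbb E f(\hat x)-f^*$ in the first two rows and $\mathbb E\|\nabla f(\hat x)\|^2$ in the last two.

| Setting | General noise | Isotonic noise | $d=1$ |
|---|---|---|---|
| Convex | $\varepsilon^{-2}$ | $\varepsilon^{-2+3/(2d+2)}$ | $\varepsilon^{-5/4}$ |
| Strongly convex | $\varepsilon^{-1}$ | $\varepsilon^{-1+1/(d+1)}$ | $\varepsilon^{-1/2}$ |
| Nonconvex | $\varepsilon^{-2}$ | $\varepsilon^{-2+1/(d+1)}$ | $\varepsilon^{-3/2}$ |
| Nonconvex, mean-square smooth | $\varepsilon^{-3/2}$ | $\varepsilon^{-3/2+1/(2d+2)}$ | $\varepsilon^{-5/4}$ |

The main difficulty lies in the convex lower bounds. Classically, the noiseless and statistical costs add, so each can be bounded on a separate instance. With isotonic noise, the variance of a batch falls faster than the reciprocal of its size. An algorithm would therefore like to concentrate its budget in a few large batches. We show that in the worst case this is impossible, and each accelerated iteration costs a full batch.

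### A. Main Contributions

1) We determine the oracle complexity of smooth convex and strongly convex optimization with isotonic noise (Theorem 1). In contrast with the classical theory, the smoothness constant enters the leading term.
2) We do the same for nonconvex optimization, with and without mean-square smoothness (Theorem 2).
3) For the upper bounds, we construct an unbiased linear quadrature rule for isotonic functions that needs only finite variance (Theorem 3).
4) For the lower bounds, we show how an isotonic oracle can release hidden directions one at a time (Section V). We then build a convex chain in which every link requires many such directions (Section VI-A).

The bounds in Theorems 1 and 2 have absolute constants. They match except in an intermediate range of $d$, where the gap is logarithmic, and except for one additive term in the strongly convex case.

### B. Related Literature

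The classical rates are established in [3]–[7]. For general noise, the nonconvex lower bounds persist even if the algorithm chooses its seeds [6]. Faster methods that exploit smoothness in the seed or the data appear in [8]–[10]. To our knowledge, the bounds of [1] are the best available for isotonic oracles, and no lower bound has been published for them.

Integration of a single bounded monotone function was studied by Novak [11] and Papageorgiou [12]. For fixed $d$, nonadaptive methods achieve mean squared error $O(n^{-1-1/d})$, and adaptive methods achieve $\Theta(n^{-1-2/d})$. Our lower bounds show that the adaptive gain is not available in high-dimensional optimization. Our quadrature rule uses a weighted form of the spectral estimates of Bshouty and Tamon [13] and Kunsch [14], together with the iterative projection method of Wasilkowski and Woźniakowski [15] and Krieg [16].

Our lower bounds borrow several devices. Smoothed maxima of shifted linear forms and randomly hidden directions come from [3], [18]–[20]. The nonconvex instance uses the chain and soft projection of Carmon et al. [17], parallel chains as in [7], and a continuous frontier indicator as in [6]. The sets in Lemma 7 come from the layered constructions of [12] and Talagrand's random monotone formulas [21] (see also [22]).

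### C. Outline

Section II states the model and results. Sections III and IV prove the upper bounds. Section V constructs hard isotonic oracles, and Section VI derives the lower bounds. Section VII lists open questions.

## II. Main Results

### A. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean, operator, or $\mathcal L^2$ norm, and the variance of a vector is the sum of the variances of its coordinates. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only absolute constants. All functions are Borel measurable.

The seed $Z=(Z_1,\dots,Z_d)$ has i.i.d. coordinates with finite variance and known continuous CDF $F$. As in [1], $h:\mathbb R^d\to\mathbb R$ is *$c$-strongly isotonic* if $h(z)-h(z')\ge c\|z-z'\|_\infty$ whenever $z\ge z'$ coordinate-wise. We allow $c=0$, in which case $h$ is *isotonic*.

**Assumption 1** (Isotonic oracle)**.** The function $f:\mathbb R^p\to\mathbb R$ has $L$-Lipschitz gradient and attains its minimum $f^*$ at some $x^*$. For every $x$, we have $\mathbb E g(x,Z)=\nabla f(x)$ and $\operatorname{var}(g(x,Z))\le\sigma^2$, and each coordinate of $g(x,\cdot)$ is $c$-strongly isotonic.

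**Definition 1** (Residual variance)**.** The *residual variance* is
$$s^2\triangleq\sigma^2-c^2pd\operatorname{var}(Z_1).$$

We fix $0<s\le\sigma$ and admit every dimension $p$, with $c$ determined by this equation. The choice $s=\sigma$ gives plain isotonicity.

An algorithm knows all parameters. It chooses queries $(x_t,z_t)$ adaptively and possibly at random, receives $g(x_t,z_t)$, and outputs $\hat x$. The *oracle complexity* $\mathsf N$ is the least query budget that achieves expected error at most $\varepsilon$ on every admissible instance. Only queries are counted. Table II defines four settings, each with an iteration scale $T$ and a required variance reduction factor $v$.

**TABLE II.** The four settings.

| | Additional assumptions | Error | $T$ | $v$ |
|---|---|---|---|---|
| (C) | $f$ convex, $\lVert x^*\rVert\le R$ | $f(\hat x)-f^*$ | $\sqrt{LR^2/\varepsilon}$ | $s^2T/(L\varepsilon)$ |
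| (SC) | $f$ $\mu$-strongly convex, $f(0)-f^*\le\Delta$ | $f(\hat x)-f^*$ | $\sqrt{L/\mu}$ | $s^2T/(L\varepsilon)$ |
| (NC) | $f(0)-f^*\le\Delta$ | $\lVert\nabla f(\hat x)\rVert^2$ | $L\Delta/\varepsilon$ | $s^2/\varepsilon$ |
| (MS) | (NC) and $\mathbb E\lVert g(x,Z)-g(x',Z)\rVert^2\le L^2\lVert x-x'\rVert^2$ | $\lVert\nabla f(\hat x)\rVert^2$ | $L\Delta/\varepsilon$ | $s^2/\varepsilon$ |

**Assumption 2** (Nontrivial accuracy)**.** The target $\varepsilon$ is at most a sufficiently small absolute constant times $LR^2$ in (C), times $\Delta$ in (SC), and times $L\Delta$ in (NC) and (MS).

### B. Optimal Oracle Complexity

Let $C_0\geq 8$ be the absolute constant fixed in Section IV. Define the batch sizes
$$\underline n(v)\triangleq1+v^{\frac d{d+1}}\cdot\begin{cases}1,&v\le2^{\sqrt d/8},\\ d^{-1/2},&\text{otherwise},\end{cases}\qquad \overline n(v)\triangleq1+v^{\frac d{d+1}}\cdot\begin{cases}1,&v<C_0^d,\\ d^{-1/2},&\text{otherwise}.\end{cases}$$
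They are equal unless $2^{\sqrt d/8}<v<C_0^d$. In that range, their ratio is at most $\sqrt d<8\log_2v$.

**Theorem 1** (Convex optimization with isotonic noise)**.** *Under Assumptions 1 and 2,*
$$T\,\underline n(v)\lesssim\mathsf N\lesssim T\,\overline n(v)\quad\text{in (C)},$$
$$T\,\underline n(v)\lesssim\mathsf N\lesssim T\,\overline n(v)+T\log(\Delta/\varepsilon)\quad\text{in (SC)}.$$

**Theorem 2** (Nonconvex optimization with isotonic noise)**.** *Under Assumptions 1 and 2,*
$$T\,\underline n(v)\lesssim\mathsf N\lesssim T\,\overline n(v)\quad\text{in (NC)},$$
$$\underline n(v)+T\sqrt{\underline n(v)}\lesssim\mathsf N\lesssim\overline n(v)+T\sqrt{\overline n(v)}\quad\text{in (MS)}.$$

The upper bounds are proved in Section IV and hold for every $p$. The lower bounds are proved in Section VI. They use large $p$, and they remain valid if each query also returns $f(x_t)$ exactly.

In the first three settings, the classical statistical term is $S=Tv$, so
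$$Tv^{d/(d+1)}=T^{1/(d+1)}S^{d/(d+1)}.$$
For example, in (SC) and for all sufficiently small $\varepsilon$,
$$\mathsf N\asymp\frac1{\sqrt d}\left(\frac L\mu\right)^{\frac1{2d+2}}\left(\frac{s^2}{\mu\varepsilon}\right)^{\frac d{d+1}}.$$
The classical leading term $\sigma^2/(\mu\varepsilon)$ has no such dependence on $L$.

At the other extreme, $\underline n(v)\asymp1+v$ when $v\le2^{\sqrt d/8}$. Seeds of such high dimension allow no improvement over the classical order with variance $s^2$. In every regime, the bounds depend on $c$ and $F$ only through $s$, and $s^2\le\sigma^2-c^2\tau pd$.

### C. Variance Reduction for Isotonic Functions

A *randomized linear rule* is an estimator $Q(h)=\sum_t\lambda_th(U_t)$ whose random nodes and weights do not depend on $h$. Such a rule handles all coordinates of a gradient with the same queries.

**Theorem 3** (Isotonic quadrature)**.** *There are absolute constants $C_1,C_2\ge1$ with the following property. For all integers $d\geq1$ and $n\ge C_1^d$, some randomized linear rule with at most $3n$ nodes satisfies*
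$$\mathbb EQ(h)=\int h,\qquad\operatorname{var}(Q(h))\le\frac{C_2}{\sqrt d\;n^{1+1/d}}\operatorname{var}(h(U))$$
*for every square-integrable isotonic $h:(0,1)^d\to\mathbb R$, where $U$ is uniform on the cube.*

Theorem 3 is proved in Section III.

## III. Proof of the Quadrature Result

We refine the cube near its boundary, where $h$ may be unbounded. For $k\ge1$, let $I_{-k}=(2^{-k-1},2^{-k})$ and $I_k=1-I_{-k}$. A *box* is a product $I_{k_1}\times\dots\times I_{k_d}$. Splitting every $I_k$ into $2^\ell$ equal open intervals gives the *cells of level $\ell$*. Let $E_{i,\ell}$ average over these cells in coordinate $i$.

Define
$$\Sigma(u)=\sum_{i=1}^d(2u_i-1),\qquad\omega=(1+\Sigma^2/d)^{-1/2},\qquad H=h\sqrt\omega.$$
Then $\omega\le1$, $\omega|\Sigma|\le\sqrt d$, and $|\partial_i\log\omega|=2|\Sigma|/(d+\Sigma^2)\le d^{-1/2}$.

### A. Approximation Lemmas

**Lemma 4** (Coordinate-wise approximation)**.** *For every $\ell\ge0$,*
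$$\sum_{i=1}^d\|H-E_{i,\ell}H\|^2\le11\sqrt d\,2^{-\ell}\|h\|^2.$$

*Proof.* The function $\phi=h|h|$ is isotonic and integrable. Fix all coordinates except $t=u_i$. For $t\ge t'$, we have $(h(t)-h(t'))^2\le2(\phi(t)-\phi(t'))$.

On a cell $I$ of level $\ell$, we have $|I|\le2^{1-\ell}t(1-t)$. Moreover, $\omega$ varies by a factor of at most $2$ on $I$, and $|\partial_i\sqrt\omega|\le1/(2\sqrt d)$. Hence
$$\begin{aligned}\int_I(H-E_{i,\ell}H)^2&=\frac1{2|I|}\iint_{I^2}(H(t)-H(t'))^2\\&\le\frac1{|I|}\iint_{I^2}\left[(h(t)-h(t'))^2\omega(t')+h(t)^2\frac{|I|^2}{4d}\right]\\&\le8\cdot2^{-\ell}\int_It(1-t)\,\omega\,\mathrm d\phi(t)+\frac{2^{-\ell}}d\int_Ih^2.\end{aligned}$$

Sum over the cells and integrate by parts on $(0,1)$. The boundary terms vanish on almost every line, because there $\phi$ is monotone and integrable. Integrating over the other coordinates and summing over $i$ gives
$$\sum_i\|H-E_{i,\ell}H\|^2\le-8\cdot2^{-\ell}\int\phi\sum_i\partial_i\big(u_i(1-u_i)\omega\big)+2^{-\ell}\|h\|^2.$$
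The inner sum equals $-\Sigma\omega+\sum_iu_i(1-u_i)\partial_i\omega$, whose absolute value is at most $\frac54\sqrt d$. Since $|\phi|=h^2$, the lemma follows. □

On each $I_k$, take the orthonormal Haar basis. It has one constant function of level $0$ and $2^{j-1}$ functions of level $j\ge1$. Tensor products form an orthonormal basis of $\mathcal L^2((0,1)^d)$. Let $P_\ell$ project onto the products whose levels satisfy
$$\sum_{i=1}^d2^{(j_i-\ell)/2}\le2d.\tag{1}$$
The ranges of these projections increase with $\ell$. Let $D_\ell$ be the number of such products supported in one box.

**Lemma 5** (Sparse approximation)**.** *We have $D_\ell\le(C2^\ell)^d$ and $\|H-P_\ell H\|^2\le54\,d^{-1/2}2^{-\ell}\|h\|^2$.*

*Proof.* Bounding the indicator of (1) by an exponential gives
$$D_\ell\le e^{2d}\Big(\sum_{j\ge0}2^j\exp\big(-2^{(j-\ell)/2}\big)\Big)^d\le(C2^\ell)^d.$$
If (1) fails, then $\sum_{i:j_i>\ell}2^{(j_i-\ell)/2}>d$. Parseval's identity therefore yields
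$$\|H-P_\ell H\|^2\le\frac1d\sum_{j>\ell}2^{(j-\ell)/2}\sum_i\|H-E_{i,j-1}H\|^2.$$
Apply Lemma 4 and sum the geometric series. □

### B. Proof of Theorem 3

*Proof.* **Step 1: Estimating the projections.** Set $H_{-1}=0$ and
$$H_j=H_{j-1}+\hat P_j(H-H_{j-1}).$$
Here $\hat P_j$ replaces each coefficient of $P_j$ by its Monte Carlo estimate from $4dD_j$ fresh uniform points in the corresponding box.

On a box $\mathcal B$, the squares of the $D_j$ basis functions sum to the constant $D_j/|\mathcal B|$. Thus $\mathbb E\|(\hat P_j-P_j)G\|^2\le\|G\|^2/(4d)$ for every fixed $G$. The decomposition
$$H-H_j=(H-P_jH)+(P_j-\hat P_j)(H-H_{j-1})$$
is orthogonal. Lemma 5 and induction now give
$$\mathbb E\|H-H_j\|^2\le108\,d^{-1/2}2^{-j}\|h\|^2\qquad(j\ge0).\tag{2}$$
The restriction of $H_j$ to a box uses only samples from that box.

**Step 2: Truncation.** The *depth* of a box is $r=\lfloor\sum_i|k_i|/(12d)\rfloor$. At most $2^d\binom{12d(r+1)}d\le(C(r+1))^d$ boxes have depth $r$.

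Fix $\ell\ge0$. Let $\tilde H=H_{\ell-r}$ on boxes of depth $r\le\ell$, and let $\tilde H=0$ elsewhere. The number of evaluations needed to compute $\tilde H$ is at most
$$\sum_{r\le\ell}(C(r+1))^d\cdot8d\,(C2^{\ell-r})^d\le(C_12^\ell)^d$$
for an absolute constant $C_1\geq 1$. Choose the largest $\ell$ for which the right side is at most $n$. Then $2^{-\ell}\le2C_1n^{-1/d}$.

**Step 3: Removing the bias.** Let $r(u)$ be the depth of the box containing $u$. For uniform $U$, we have $\mathbb E2^{|k_i|/2}=1+\sqrt2<3$. Markov's inequality gives $\mathbb P(r(U)\ge r)\le3^d2^{-6dr}$, so $\mathbb E16^{dr(U)}\le2$. Also $\mathbb E\,\omega(U)^{-2}=4/3$. By the Cauchy–Schwarz inequality,
$$q(u)=\kappa^{-1}\omega(u)^{-1}4^{dr(u)}$$
is a probability density for some $\kappa\le2$.

Put $\tilde h=\tilde H/\sqrt\omega$, draw $V_1,\dots,V_n$ independently from $q$, and define
$$Q_0(h)=\int\tilde h+\frac1n\sum_{t=1}^n\frac{(h-\tilde h)(V_t)}{q(V_t)}.$$
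This rule is linear, and it is unbiased conditionally on $\tilde H$. Therefore
$$\begin{aligned}\operatorname{var}(Q_0(h))&\le\frac2n\,\mathbb E\int(H-\tilde H)^24^{-dr(u)}\,\mathrm du\\&\overset{(a)}\le\frac2n\Big(\frac{108}{\sqrt d}\sum_{r\le\ell}4^{-dr}2^{r-\ell}+4^{-d(\ell+1)}\Big)\|h\|^2\lesssim\frac{\|h\|^2}{\sqrt d\,n^{1+1/d}},\end{aligned}$$
where (a) uses (2).

Finally, draw an independent uniform $U_0$ and set $Q(h)=h(U_0)+Q_0(h-h(U_0))$. This rule is unbiased given $U_0$, and $\mathbb E\|h-h(U_0)\|^2=2\operatorname{var}(h(U))$. It uses at most $2n+1$ nodes. □

## IV. Proofs of the Upper Bounds

Set $C_0=8C_1^2$.

**Lemma 6** (Gradient estimation)**.** *Let $v>0$ and $\theta\in(0,1]$. Under Assumption 1, at any $x$ there is an unbiased estimate of $\nabla f(x)$ with variance at most $s^2/(\theta v)$ that uses at most $C(1+\theta^{1/4}\overline n(v))$ queries.*

*Proof.* Let $z_k=F^{-1}(u_k)$, where $F^{-1}$ is the quantile function, and define
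$$h_i(u)=g_i(x,z)-c\sum_{k=1}^d(z_k-\mathbb EZ_1).$$
Raising one coordinate at a time shows that $h_i$ is isotonic. Its integral is $\partial_if(x)$. Isotonic functions of independent variables have nonnegative covariance [23], so
$$\operatorname{var}(g_i)\ge\operatorname{var}(h_i)+c^2d\operatorname{var}(Z_1).$$
Hence $\sum_i\operatorname{var}(h_i)\le s^2$, and it suffices to reduce each variance by the factor $w=\theta v$.

If $w\ge(2C_1^2)^d$, apply Theorem 3 with $n=\lceil(C_2w/\sqrt d)^{d/(d+1)}\rceil\ge C_1^d$. The cost is at most $C(1+w^{d/(d+1)}/\sqrt d)\le C(1+\theta^{1/2}\overline n(v))$.

Otherwise, use $\lceil w\rceil\le1+C\theta^{1/2}v^{d/(d+1)}$ independent samples. This meets the claimed cost if $v<C_0^d$. If $v\ge C_0^d$, then $\theta<4^{-d}$, so $\theta^{1/4}\le d^{-1/2}$ and the claim holds again. □

*Proof of the upper bounds in Theorems 1 and 2.* Suppose that the gradient estimates are conditionally unbiased with variance at most $\delta$. We use two known guarantees for $k$ iterations on an $L$-smooth function. For convex $f$, accelerated stochastic approximation [4] achieves
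$$\mathbb Ef(x_k)-f^*\le C\left(\frac{L\|x_0-x^*\|^2}{k^2}+\frac{k\delta}L\right).\tag{3}$$
In general, a uniformly chosen iterate of SGD with step-size $1/L$ achieves [5]
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2L\Delta}k+\delta.\tag{4}$$
Below we use Lemma 6 and gain constant factors in $\delta$ by averaging independent estimates.

**(C):** Apply (3) with $k=\lceil CT\rceil$ and $\delta=L\varepsilon/(C'T)=s^2/(C'v)$, for a large enough absolute constant $C'$.

**(SC):** We have $\|x_0-x^*\|^2\le2(f(x_0)-f^*)/\mu$. By (3), $\lceil CT\rceil$ iterations with $\delta=2^js^2/(C'v)$ reduce an expected gap of $2^{j+1}\varepsilon$ to $2^j\varepsilon$. This stage costs at most $CT(1+2^{-j/4}\overline n(v))$ queries. Run the stages for $j=\lceil\log_2(\Delta/\varepsilon)\rceil-1,\dots,0$ and add their costs.

**(NC):** Apply (4) with $k=\lceil4T\rceil$ and $\delta=\varepsilon/2$.

**(MS):** We use the recursive estimator of [7], [24]. Let $n=\lceil\overline n(v)\rceil$, $\eta=1/(2L\sqrt n)$, $x_0=0$, and $x_{t+1}=x_t-\eta G_t$. When $n$ divides $t$, let $G_t$ be an unbiased estimate with variance at most $\varepsilon/2$. Otherwise, draw a fresh seed $Z$ and set $G_t=G_{t-1}+g(x_t,Z)-g(x_{t-1},Z)$.

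Between resets, the estimation error is a martingale. Therefore
$$\sum_{t<k}\mathbb E\|G_t-\nabla f(x_t)\|^2\le\frac{k\varepsilon}2+nL^2\eta^2\sum_{t<k}\mathbb E\|G_t\|^2.$$
Smoothness gives
$$f(x_{t+1})\le f(x_t)-\frac\eta2\Big(\|\nabla f(x_t)\|^2+(1-L\eta)\|G_t\|^2-\|G_t-\nabla f(x_t)\|^2\Big).$$
Since $nL^2\eta^2=1/4\le1-L\eta$, a uniformly chosen iterate has expected error at most $2\Delta/(\eta k)+\varepsilon/2$. Taking $k=\lceil8T\sqrt n\rceil$ gives error at most $\varepsilon$ with at most $C(n+k)$ queries. □

## V. Construction of Hard Isotonic Oracles

### A. Masking Systems

We want to store different information on different parts of the seed space without violating isotonicity.

**Definition 2** (Masking system)**.** An *$(M,K)$ masking system* consists of disjoint sets $A_1,\dots,A_M\subseteq[0,1]^d$ of volume at least $1/(128M)$, labels $k(a)\in\{1,\dots,K\}$, and functions $b_1,\dots,b_K:[0,1]^d\to[-1,1]$. We require that
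$$b_k+\sum_{a:k(a)=k}\gamma_a1_{A_a}$$
be isotonic for every $k$ and all $\gamma_a\in[-1,1]$.

For $M=1$, we always use the trivial system with $K=1$, $A_1=[0,1]^d$, and $b_1=0$.

**Lemma 7** (Existence of masking systems)**.** *Let $M\ge2$ be a power of two.*

*(a) There is an $(M,K)$ masking system with $K\le6\sqrt d\,M^{1/d}$.*

*(b) If $16M\le2^{\sqrt d/8}$, there is an $(M,1)$ masking system.*

*Proof.* **Part (a):** Divide the cube into a grid of $2M$ congruent cells, with at most $2(2M)^{1/d}$ divisions along each axis. Let $\lambda(u)$ be the sum of the $d$ indices of the cell containing $u$. Then $\operatorname{var}(\lambda(U))\le d(2M)^{2/d}/3$.

By Chebyshev's inequality, at least $M$ cells satisfy $|\lambda-\mathbb E\lambda|\le\sqrt d(2M)^{1/d}$. Take $M$ of them as the sets $A_a$, and label each by its value of $\lambda$. At most $6\sqrt d\,M^{1/d}$ labels occur. For the label $k$, let $b_k=\operatorname{sign}(\lambda-k)$. The required property holds because $\lambda$ is isotonic, and comparable points with the same value of $\lambda$ lie in the same cell.

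**Part (b):** Write $16M=2^k$, so $k\le\sqrt d/8$. Draw $8M$ independent uniform $k$-subsets of $\{1,\dots,d\}$. A point $u$ *satisfies* a subset if $u_i>1/2$ for all $i$ in it. Let $\lambda(u)$ count the satisfied subsets, and let $A_a$ be the set of points that satisfy only the $a$th one.

For a set of points $u$ of volume at least $3/4$, the number $\nu$ of coordinates above $1/2$ obeys $|\nu-d/2|\le\sqrt d$. Such a point satisfies a random subset with probability $\pi=\prod_{i<k}\frac{\nu-i}{d-i}$, and
$$1-\frac{9k}{4\sqrt d}\le2^k\pi\le e^{2k/\sqrt d}.$$
Thus $8M\pi\in[\frac13,\frac23]$ and $\mathbb P(\lambda(u)=1)\ge8M\pi(1-8M\pi)\ge2/9$.

For some choice of subsets, the $8M$ sets $A_a$ therefore have total volume at least $1/6$. Each has volume at most $1/(16M)$. If fewer than $M$ had volume at least $1/(128M)$, the total would be below $1/8$. We can thus keep $M$ such sets. Take $b_1=\operatorname{sign}(\lambda-1)$. The required property holds because comparable points with $\lambda=1$ satisfy the same subset. □

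### B. Hidden Directions

Fix a masking system, an integer $J\ge1$, and a tolerance $\eta\in(0,1/100]$. Let $m$ be large and $p\ge Km$. Split the first $Km$ coordinates of $\mathbb R^p$ into $K$ groups of size $m$, with indicator vectors $\mathbf 1_k$.

For $j\le J$ and $a\le M$, let $w_{j,a}$ be supported on group $k(a)$ and equal there to
$$m^{-1/2}(\xi+m^{-1/4}\zeta).$$
Here $\xi$ is a uniform sign vector and $\zeta$ is a standard Gaussian vector, all drawn independently. The signs keep the entries small enough to be masked. The Gaussian part prevents an exact inner product from revealing the signs.

Let $W$ be the matrix with columns $w_{j,a}$. Call $W$ *regular* if $\|W^{\mathrm T}W-I\|\le\eta$ and all its entries are at most $2/\sqrt m$ in absolute value. By the law of large numbers and the Gaussian tail bound, this has probability tending to one as $m\to\infty$.

An instance is specified by a continuously differentiable $\Phi:\mathbb R^{J\times M}\times\mathbb R^p\to\mathbb R$ and a map $e$ from the same domain to $\mathbb R^{J\times M}$. We require $\sum_j|e_{j,a}|\le\gamma$ for every $a$. With $u=(F(z_1),\dots,F(z_d))$ and $\beta=256M\gamma/\sqrt m$, define $f(x)=\Phi(W^{\mathrm T}x,x)$ and
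$$g(x,z)=\nabla f(x)+\sum_{j,a}\left(\frac{1_{A_a}(u)}{|A_a|}-1\right)e_{j,a}w_{j,a}+\beta\sum_k\left(b_k(u)-\int b_k\right)\mathbf 1_k,\tag{5}$$
where $e$ is evaluated at $(W^{\mathrm T}x,x)$. This oracle is unbiased.

Suppose that $W$ is regular. In each coordinate of group $k$, the coefficient of $1_{A_a}$ is at most $\beta$ in absolute value, and it vanishes unless $k(a)=k$. By Definition 2, every coordinate of $g(x,\cdot)$ is isotonic. The two noise terms have variances at most $256M^2\gamma^2$ and $Km\beta^2$, so
$$\operatorname{var}(g(x,Z))\le CKM^2\gamma^2.\tag{6}$$
For $M=1$, the variance is zero.

Since $\nabla f=W\nabla_y\Phi+\nabla_x\Phi$, the coefficient of $w_{j,a}$ in (5) is
$$\partial_{y_{j,a}}\Phi-e_{j,a}+e_{j,a}1_{A_a}(u)/|A_a|.\tag{7}$$
A query *exposes* the entry $(j,a)$ if (7) is nonzero. We call $j$ the row and $a$ the column of this entry.

**Lemma 8** (Unexposed directions remain hidden)**.** *Let $m$ be sufficiently large in terms of $J,M,N,\eta$. Consider any algorithm that makes $N$ queries and receives both $g(x_t,z_t)$ and $f(x_t)$. Write $x_{N+1}=\hat x$. With probability at least $3/4$, $W$ is regular and*
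$$|w_{j,a}^{\mathrm T}x_t|\le\eta\|x_t\|\tag{8}$$
*for all $t\le N+1$ and all $(j,a)$ not exposed by the first $t-1$ queries.*

*Proof.* Fix $(j,a)$. Condition on the other columns of $W$ and on the algorithm's randomness. A query and the number $w_{j,a}^{\mathrm T}x_t$ determine whether $(j,a)$ is exposed. If it is not, they also determine the answer. Hence the points $x_t$, up to and including the first exposing query, are generated by a deterministic procedure that makes adaptive linear measurements of $w_{j,a}$. After exposure, let this procedure continue with $x_t=0$.

Apply the Gram–Schmidt process to the restrictions of the $x_t$ to group $k(a)$, adding a new direction whenever a restriction is linearly dependent on earlier directions. This gives orthonormal vectors $q_1,\dots,q_{N+1}\in\mathbb R^m$ and observations $o_t=q_t^{\mathrm T}(\xi+m^{-1/4}\zeta)$. Each $q_t$ is a function of $o_1,\dots,o_{t-1}$, and the restriction of $x_t$ lies in the span of $q_1,\dots,q_t$.

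Given $\xi$ and the earlier observations, $q_t^{\mathrm T}\zeta$ is standard normal. The density of $(o_1,\dots,o_{t-1})$ given $\xi$ is therefore at most $m^{(t-1)/4}$. With $\Lambda=m^{1/4}$,
$$\begin{aligned}\mathbb P\Big(\max_{i<t}|o_i|\le2\Lambda,\ |q_t^{\mathrm T}\xi|>\Lambda\Big)&\le m^{(t-1)/4}\int_{[-2\Lambda,2\Lambda]^{t-1}}\mathbb P\big(|q_t(o)^{\mathrm T}\xi|>\Lambda\big)\,\mathrm do\\&\overset{(a)}\le2(4\sqrt m)^Ne^{-\sqrt m/2},\end{aligned}$$
where (a) is Hoeffding's inequality for each fixed $o$. Also $\mathbb P(m^{-1/4}|q_t^{\mathrm T}\zeta|>\Lambda)\le2e^{-m/2}$.

Thus all $|o_t|\le2\Lambda$ with probability tending to one, uniformly over algorithms and over $p$. On this event, $|w_{j,a}^{\mathrm T}x_t|\le2\sqrt{N+1}\,m^{-1/4}\|x_t\|$. A union bound over $(j,a)$ finishes the proof. □

## VI. Proofs of the Lower Bounds

In Lemmas 9–11, $\eta$ is sufficiently small in terms of $J$ and $M$, and $W$ is regular. Claims about $\hat x$ hold on the event of Lemma 8 for algorithms with $N\le JM/2$ queries.

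### A. A Convex Chain

**Lemma 9** (Convex instance)**.** *There is an instance with variance at most $CKM$ in which $f$ is $4$-smooth and $(15J)^{-2}$-strongly convex, and*
$$\|x^*\|\le25J^{3/2},\qquad f(0)-f^*\le56J,\qquad f(\hat x)-f^*\ge3J.$$

*Proof.* Let $M'=\lceil M/2\rceil$ and $B=25J^{3/2}$, and assume $\eta\sqrt M\le1/(4B)$. Define
$$\psi_j(y)=\max_{D\subseteq\{1,\dots,M\},\,|D|=M'}\Big(-\frac1{\sqrt{M'}}\sum_{a\in D}y_{j,a}\Big),$$
$$\Psi(y,x)=\max\big\{\psi_1(y)-5,\ \dots,\ \psi_J(y)-5J,\ \|x\|-B\big\}.$$
Each term is convex and $1$-Lipschitz. The function $\psi_j$ cannot be very negative while half of row $j$ is close to zero.

Let $\bar\Psi(w)=\min_{w'}\{\Psi(w')+\frac12\|w-w'\|^2\}$ be the Moreau envelope. It is convex and $1$-smooth, and $\Psi-\frac12\le\bar\Psi\le\Psi$. Its gradient at $w$ is a subgradient of $\Psi$ at a point within distance $1$ of $w$. That gradient is therefore a convex combination of subgradients of terms that are within $2$ of the maximum at $w$.

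Set
$$\Phi(y,x)=\bar\Psi(y,x)+\frac{\|x\|^2}{2(15J)^2},\qquad e=\nabla_y\Phi.$$
The map $x\mapsto(W^{\mathrm T}x,x)$ has squared norm at most $3$, so $f$ has the stated smoothness and strong convexity. Subgradients of $\psi_j$ are supported on row $j$ and have entries in $[-1/\sqrt{M'},0]$. We may thus take $\gamma=1/\sqrt{M'}$, and (6) gives the variance bound.

**The minimum.** Let $\mathbf 1$ be the all-ones array and $x^\circ=10J\,W\mathbf 1/\sqrt{M'}$. Then $\|x^\circ\|\le15J^{3/2}$, and $W^{\mathrm T}x^\circ$ is within distance $1$ of $10J\mathbf 1/\sqrt{M'}$. Every term of $\Psi$ is at most $-10J$ at this point, so
$$f^*\le-10J+J/2.\tag{9}$$
Since $f(x)\ge\|x\|-B-\frac12$, we obtain $\|x^*\|\le B$. Some row of $W^{\mathrm T}x^*$ then has norm at most $2B/\sqrt J=50J$. Hence $f^*\ge-56J$, while $f(0)\le0$.

**The rate of progress.** By (7), a query exposes entries of at most one column, and only in rows whose terms are within $2$ of the maximum. Call a row *closed* if at least $M'$ of its entries are unexposed.

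We claim that rows after the first closed row have no exposed entries. This is true initially. Suppose that it holds before query $t$, and let $j$ be the first closed row. By (8), for $j'>j$,
$$\psi_j(W^{\mathrm T}x_t)\ge-\frac{\|x_t\|}{4B},\qquad\psi_{j'}(W^{\mathrm T}x_t)\le\frac{\|x_t\|}{4B}.\tag{10}$$
If $\|x_t\|\le2B$, the term of row $j$ exceeds that of row $j'$ by at least $4$. If $\|x_t\|>2B$, the term $\|x_t\|-B$ does so. In both cases nothing in row $j'$ is exposed, which proves the claim.

A query therefore exposes at most one entry among the closed rows. Opening a row requires $M-M'+1>M/2$ exposed entries. After at most $JM/2$ queries, some row is still closed.

If $\|\hat x\|\le2B$, the first inequality in (10) gives $f(\hat x)\ge-5J-1$. Otherwise $f(\hat x)\ge0$. Comparing with (9) gives $f(\hat x)-f^*\ge3J$. □

### B. Nonconvex and Quadratic Instances

For $y\in\mathbb R^J$, let $\operatorname{prog}_\theta(y)$ be the largest $j$ with $|y_j|>\theta$, or $0$ if there is none. By [17], in the form stated in [6, Lemma 2], there is a function $\varphi:\mathbb R^J\to\mathbb R$ with the following properties:

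- $\varphi(0)-\inf\varphi\le12J$, the gradient is $152$-Lipschitz, and $\|\nabla\varphi\|_\infty\le23$.
- $\partial_j\varphi(y)=0$ whenever $j>\operatorname{prog}_{1/2}(y)+1$.
- $|\partial_j\varphi(y)|>1$ whenever $j=\operatorname{prog}_1(y)+1\le J$.

**Lemma 10** (Nonconvex instance)**.** *There is an instance with variance at most $CKM^2$ in which $f$ is $C$-smooth, $f(0)-f^*\le12JM$, and*
$$\mathbb E\|g(x,Z)-g(x',Z)\|^2\le CM\|x-x'\|^2,\qquad\|\nabla f(\hat x)\|^2\ge M/25.$$

*Proof.* Let $B=500\sqrt{JM}$, and assume $\eta B\le1/100$. Define
$$\chi(x)=(1+\|x\|^2/B^2)^{-1/2},\qquad\bar\varphi(y)=\sum_a\varphi(y_{\cdot,a}),\qquad\Phi(y,x)=\bar\varphi(\chi(x)y)+\frac{\|x\|^2}{20}.$$
Write $\tilde x=\chi(x)x$ and $\tilde y=W^{\mathrm T}\tilde x$. Then $\|\tilde x\|\le B$, $\|\nabla\bar\varphi\|\le B/20$, and
$$\nabla f(x)=\chi(x)\big(I-\tilde x\tilde x^{\mathrm T}/B^2\big)W\nabla\bar\varphi(\tilde y)+x/10.\tag{11}$$
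The matrix preceding $W$ is the Jacobian of $x\mapsto\tilde x$. It has norm at most $1$, and both it and $\chi$ are $C/B$-Lipschitz. Hence $f$ is $C$-smooth. It is also coercive, and $f(0)-f^*\le12JM$.

For $y\in\mathbb R^J$, let $\pi_j(y)=\min\{1,(2-4\max_{i\ge j}|y_i|)_+\}$. Set
$$e_{j,a}(y,x)=\chi(x)\,(\pi_j\,\partial_j\varphi)\big(\chi(x)y_{\cdot,a}\big).$$
The product $\pi_j\partial_j\varphi$ can be nonzero only for $j=\operatorname{prog}_{1/2}+1$. Thus $\gamma=23$ is valid in (6).

Each product is $244$-Lipschitz, and at most one is nonzero at any point. The vector of products is therefore $244\sqrt2$-Lipschitz, and $x\mapsto e(W^{\mathrm T}x,x)$ is $C$-Lipschitz. The last term of (5) does not depend on $x$, and $1/|A_a|\le128M$. This gives the mean-square bound.

Let $j_a$ be the last exposed row in column $a$, or $0$ if there is none. By (8), $|\tilde y_{j,a}|\le1/100$ for $j>j_a$. For these rows, $e_{j,a}=\partial_{y_{j,a}}\Phi$, and both vanish if $j>j_a+1$. By (7), each query raises $\sum_aj_a$ by at most one. At the end, at least $M/2$ columns have $j_a<J$.

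If $\|\hat x\|\ge B$, then (11) gives $\|\nabla f(\hat x)\|\ge B/25\ge\sqrt M$. Otherwise $\chi\ge1/\sqrt2$. In each column with $j_a<J$, take $j=\operatorname{prog}_1(\tilde y_{\cdot,a})+1\le J$. Then $|\tilde y_{j,a}|\le1$, and
$$w_{j,a}^{\mathrm T}\nabla f(\hat x)=\chi\,w_{j,a}^{\mathrm T}W\nabla\bar\varphi-\chi\,\tilde y_{j,a}\frac{\tilde y^{\mathrm T}\nabla\bar\varphi}{B^2}+\frac{\tilde y_{j,a}}{10\chi}.$$
The first term has absolute value at least $(1-\eta B/20)/\sqrt2\ge0.7$. The other two have absolute values at most $0.1$ and $0.15$. Therefore
$$\|\nabla f(\hat x)\|^2\ge\tfrac12\|W^{\mathrm T}\nabla f(\hat x)\|^2\ge\tfrac12\cdot\tfrac M2\cdot0.4^2=M/25.\qquad\square$$

**Lemma 11** (Quadratic instance)**.** *For $J=1$, there is an instance with $f(x)-f^*=\frac12\|x-x^*\|^2$ and $\|x^*\|^2\le2M$. Its noise does not depend on $x$ and has variance at most $CKM^2$. Moreover, $\|\hat x-x^*\|^2\ge M/16$.*

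*Proof.* Take $\Phi=\frac12\|x\|^2-\sum_ay_{1,a}$ and $e=\nabla_y\Phi$. Then $\gamma=1$ and $x^*=W\mathbf 1$. Each query exposes at most one entry, so at least $M/2$ entries remain unexposed.

The last claim is clear if $\|\hat x\|>3\sqrt M$. Otherwise, every unexposed entry satisfies $w_{1,a}^{\mathrm T}(x^*-\hat x)\ge1-4\eta\sqrt M\ge\frac12$. Sum the squares and use $\|W\|^2\le2$. □

### C. Proof of the Lower Bounds in Theorems 1 and 2

*Proof.* Let $C_3\ge16$ be a large absolute constant. Choose the largest $M$ for which Lemma 7 provides a system with $KM\le v/C_3$. If there is none, take $M=1$. In either case, $M\gtrsim\underline n(v)$.

We rescale an instance to $\alpha\rho f(x/\rho)$ and $\alpha g(x/\rho,z)$. This multiplies distances by $\rho$, values by $\alpha\rho$, smoothness and strong convexity constants by $\alpha/\rho$, and the variance by $\alpha^2$. Each choice below has three properties:

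- The additional assumptions of Table II hold.
- The error is at least $2\varepsilon$ on the event of Lemma 8.
- The variance is at most $CKMs^2/v$.

**(C):** Use Lemma 9 with $J=\lfloor T/41\rfloor$, $\rho=R/(25J^{3/2})$, and $\alpha=L\rho/4$. Assumption 2 gives $J\ge1$. The error is at least $3LR^2/(2500J^2)\ge2\varepsilon$. Also $\alpha^2\lesssim L^2R^2/T^3=s^2/v$.

**(SC):** If $T\ge30$, use Lemma 9 with $J=\lfloor T/30\rfloor$, $\alpha/\rho=L/4$, and $\alpha\rho=\varepsilon/J$. The strong convexity constant is $L/(900J^2)\ge\mu$. The initial gap is at most $56\varepsilon\le\Delta$, and $\alpha^2=L\varepsilon/(4J)\lesssim s^2/v$.

If $T<30$, use Lemma 11 with $\alpha/\rho=L$ and $\alpha\rho=64\varepsilon/M$. The initial gap is at most $64\varepsilon\le\Delta$, and $M\alpha^2\lesssim s^2/v$.

**(NC) and (MS):** Let $L_0$ be the relevant constant from Lemma 10, namely $C$ in (NC) and $C\sqrt M$ in (MS). Take
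$$\alpha^2=50\varepsilon/M,\qquad\alpha/\rho=L/L_0,\qquad J=\lfloor T/(600L_0)\rfloor.$$
The initial gap is at most $600JL_0\varepsilon/L\le\Delta$. In (NC), Assumption 2 gives $J\ge1$. In (MS), if $J\ge1$, then $JM\gtrsim M+T\sqrt M$.

If this formula gives $J=0$ in (MS), then $T\sqrt M\lesssim M$. In that case, use Lemma 11 with $J=1$, $\alpha^2=32\varepsilon/M$, and $\alpha/\rho=L$. Its initial gap is at most $32\varepsilon/L\le\Delta$.

In every case, $JM$ is at least a constant times the claimed lower bound. For large enough $C_3$, the variance is at most $s^2/4$. This includes $M=1$, where it is zero.

**Strong isotonicity.** Add $c\sum_k(z_k-\mathbb EZ_1)$ to every coordinate of the oracle, where $c^2pd\operatorname{var}(Z_1)=\sigma^2-s^2$. Each coordinate becomes $c$-strongly isotonic. The added term is known to the algorithm and does not affect unbiasedness or mean-square smoothness. The original noise is supported on $Km$ coordinates. By the Cauchy–Schwarz inequality, the new variance is at most
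$$\frac{s^2}4+s\sigma\sqrt{\frac{Km}p}+\sigma^2-s^2.$$
This is at most $\sigma^2$ for large $p$, since $m$ does not depend on $p$.

Every regular $W$ now gives an admissible instance. An algorithm with expected error at most $\varepsilon$ on all of them would satisfy $\mathbb E[\text{error}\cdot1_{\{W\text{ regular}\}}]\le\varepsilon$. With at most $JM/2$ queries, Lemma 8 shows that this expectation is at least $\frac34\cdot2\varepsilon$. Hence $\mathsf N>JM/2$. □

## VII. Conclusion

For a fixed seed dimension, isotonic noise improves the exponents of smooth stochastic optimization, and Theorems 1 and 2 give the optimal ones when $p$ is unrestricted. The improvement requires only isotonicity and bounded variance. The strong isotonicity constant enters through the residual variance.

Three questions remain open. First, our bounds differ by a factor of up to $\sqrt d$ when $2^{\sqrt d/8}<v<C_0^d$. Second, our lower bounds need many decision variables, and adaptive integration may give faster rates for fixed $p$. Third, the oracle in Lemma 9 is not required to be mean-square smooth, so that additional assumption may lower the complexity of convex problems.
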